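# Resonance and the maximum likelihood estimator of a Hawkes model with CARMA(p,q) intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARMA(p,q)-Hawkes model has finitely many parameters and allows oscillating kernels. We ask whether maximizing its likelihood over the admissible parameters recovers the true ones. It does so at every minimal parameter if and only if $p\le 2$. For $p\ge3$ a kernel can resonate with the observed event times, and the estimator fails even at the CARMA(3,1) parameter with which the model was first illustrated. On a window of length $T$, bounding the frequencies by $\Omega_T$ restores consistency if and only if $\log\Omega_T=o(T)$. Resonance gains asymptotically at most $\log\lceil p/2\rceil$ in log-likelihood per event. For Poisson data and $q=p-1\ge2$ this bound is attained, and the estimated branching ratio tends to one.

## 1. Introduction

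The Hawkes (1971) process is a standard model for clustered events in seismology, finance and insurance. Mercuri, Perchiazzo and Rroji (2024a) replaced its exponential kernel by the kernel of a continuous-time autoregressive moving average (CARMA) process. The resulting model is Markovian, has an explicit likelihood, and can reproduce oscillating autocorrelations. It has since been used for bond markets (Mercuri et al., 2023) and has its own simulation algorithm (Mercuri et al., 2024b).

Maximum likelihood for Hawkes processes goes back to Ogata (1978) and Ozaki (1979). The consistency results of Ogata (1978), Clinet and Yoshida (2017) and Kwan, Chen and Dunsmuir (2024) assume a compact parameter set. The admissible set of the CARMA(p,q)-Hawkes model is not compact. In particular, stability places no bound on the imaginary parts of the autoregressive roots, which are what produce the oscillations.

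In this paper we determine what the likelihood does on the whole admissible set. There are three main results.

a) The maximum likelihood estimator is consistent at every minimal parameter if and only if $p\le2$. For $p\ge3$ and any $q$, every kernel gives a counterexample once the baseline is large enough (Propositions 5 and 6). The CARMA(3,1) example of Mercuri et al. (2024a) is a counterexample as it stands.

b) For $p\ge3$, a bound $\Omega_T\to\infty$ on the frequencies restores consistency exactly when $\log\Omega_T=o(T)$. The decay rates, amplitudes and baseline need no further constraint (Proposition 6).

c) For $q=p-1\ge2$, the maximal log-likelihood ratio per event lies asymptotically between $\log\lceil p/2\rceil-I$ and $\log\lceil p/2\rceil$. Here $I$ is the information per event of the true process relative to a Poisson process. The estimated branching ratio is asymptotically at least $1-I/\log\lceil p/2\rceil$ (Proposition 7).

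The danger of an unbounded frequency is known in other settings. The closest work is that of Vere-Jones (1982), who restricts the frequency range when estimating the period of a cyclic Poisson process. The same idea underlies the infinite VC dimension of the functions $\sin\omega x$ (Vapnik, 1995). Apparent criticality of Hawkes fits was studied by Filimonov and Sornette (2015), who trace it to causes such as outliers and regime changes. Here it occurs in a correctly specified stationary model. To our knowledge a)–c) are new.

Section 2 fixes the notation. Section 3 bounds the likelihood ratio from above, and Section 4 constructs resonant kernels. Section 5 combines the two, Section 6 treats the CARMA(3,1) example, and Section 7 concludes. Technical proofs are in the appendices.

## 2. The CARMA(p,q)-Hawkes process and its likelihood

For $0\le q<p$ let
$$a(z)=z^p+a_1z^{p-1}+\dots+a_p,\qquad b(z)=b_0+\dots+b_qz^q$$
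be real polynomials. The kernel $h$ is the function on $[0,\infty)$ with Laplace transform $\mathcal Lh=b/a$. Equivalently, $h(t)=\mathbf b^\top e^{\mathbf At}\mathbf e$, where $\mathbf A$ is the companion matrix of $a$ and $\mathbf e=(0,\dots,0,1)^\top$.

**Definition 1.** The set $\Theta_{p,q}$ consists of all $\theta=(\mu,a,b)$ such that $\mu>0$, the zeros of $a$ have negative real part, $h\ge0$, and the branching ratio $m=\int_0^\infty h$ is less than one. The parameter $\theta$ is *minimal* if $a$ and $b$ are coprime. Its *frequency* $\mathrm{fr}(\theta)$ is the largest imaginary part of a pole of $b/a$, and is $0$ if $b=0$. We put
$$\Theta_{p,q}(\Omega)=\{\theta\in\Theta_{p,q}:\mathrm{fr}(\theta)\le\Omega\},\qquad \kappa=\lceil p/2\rceil .$$

Multiple zeros are allowed. Excluding them, as Mercuri et al. (2024a) do, changes nothing below, because our constructions need no new multiple zeros.

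Given event times $0<T_1<T_2<\cdots$ with counting process $N$, a baseline $\mu$ and a kernel $g$, set
$$\lambda^{\mu,g}_t=\mu+\sum_{T_j<t}g(t-T_j),\qquad L_T(\mu,g)=\sum_{T_i\le T}\log\lambda^{\mu,g}_{T_i}-\int_0^T\lambda^{\mu,g}_t\,dt .$$
We write $\theta$ in place of $(\mu,h)$. The data have intensity $\lambda=\lambda^{\theta^*}$, where $\theta^*\in\Theta_{p^*,q^*}$. The true orders may differ from the fitted ones, and $h^*=0$ gives a Poisson process. Define
$$R_T(\theta)=L_T(\theta)-L_T(\theta^*),\qquad H_T(\theta)=\int_0^T\Big(\sqrt{\lambda^\theta_t}-\sqrt{\lambda_t}\Big)^2dt .$$

**Definition 2.** A *maximum likelihood estimator* (MLE) on a parameter set is a measurable $\hat\theta_T$ in that set with $L_T(\hat\theta_T)\ge\sup L_T-o_P(T)$.

This includes exact maximizers when they exist. The supremum is finite for every sample by (3) below, so the failures we find are not caused by an unbounded likelihood.

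**Remark 1.** We use three elementary facts.

(i) The abscissa of convergence of the Laplace transform of a non-negative function, if finite, is a singularity (Widder, 1941, Chapter II, §5). So if $b\neq0$, then $b/a$ has a real pole, and hence at most $\kappa-1$ poles in the upper half-plane. In particular $\mathrm{fr}\equiv0$ when $p\le2$.

(ii) For $p\ge2$ we have $\mathrm{fr}(\theta)^2\le a_2$, since $a$ is a product of linear and quadratic factors with positive coefficients.

(iii) If $p'\le p$ and $q'\le q$, then $\sup_{\Theta_{p,q}(\Omega)}L_T\ge\sup_{\Theta_{p',q'}(\Omega)}L_T$. Indeed, multiply $b/a$ by $\prod_{j=1}^{p-p'}jr/(z+jr)$ and let $r\to\infty$. This convolves $h$ with an approximate identity, so $L_T$ converges.

Below, "w.h.p." means with probability tending to one as $T\to\infty$. The letter $C$ denotes constants depending only on $p$ and $\theta^*$.

Let $N^s$ be the stationary version of the true process, with rate $\Lambda=\mu^*/(1-m^*)$. For a continuous, exponentially decaying $g$, let $Z(g)=\int_{(-\infty,0)}g(-u)\,dN^s_u$. This variable has all moments and mean $\Lambda\int g$, and by Hawkes (1971)
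$$\operatorname{Var}Z(g)=\frac{\Lambda}{2\pi}\int_{\mathbb R}\Big|\frac{\mathcal Lg(i\xi)}{1-\mathcal Lh^*(i\xi)}\Big|^2d\xi\le\frac{\Lambda\|g\|_2^2}{(1-m^*)^2}.\tag{1}$$
Put $\lambda_\infty=\mu^*+Z(h^*)$, $\sigma^2=\operatorname{Var}\lambda_\infty$ and
$$I=\mathbb E\Big[\frac{\lambda_\infty}{\Lambda}\log\frac{\lambda_\infty}{\Lambda}\Big]\le\log\Big(1+\frac{\sigma^2}{\Lambda^2}\Big).$$
The inequality is Jensen's.

In the cluster representation of Hawkes and Oakes (1974), $N$ is obtained from the ergodic process $N^s$ by deleting the clusters that start before time $0$. These clusters have finitely many points in $(0,\infty)$, and their contribution to $\lambda^{\mu,g}_t$ decays exponentially. This gives the following standard facts.

- **(F1)** $N_T/T\to\Lambda$. The time average of a function of $(\lambda_t,\lambda_t^{\mu,g})$ with polynomially bounded gradient converges to its stationary mean. All moments of $\lambda_t$ and $\lambda_t^{\mu,g}$ are bounded in $t$.
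- **(F2)** If $U$ is predictable and $\sup_t\mathbb EU_t^4<\infty$, then $\int_0^TU_t\,(dN_t-\lambda_tdt)=O_P(\sqrt T)$, by the martingale isometry.
- **(F3)** If $B\subset[0,T]$ is a predictable set with $\mathbb E|B|=O(T^{-3})$, then w.h.p. it contains no event, since $\mathbb E\int_B\lambda\le C(T\,\mathbb E|B|)^{1/2}$.

In particular,
$$L_T(\theta^*)/T\to\Lambda(I+\log\Lambda-1)\quad\text{in probability}.\tag{2}$$
Set $\rho=T^{-4}$. Let $\mathcal E_T$ be the event that $N_T\le2\Lambda T$ and that the events in $[0,T]$ are more than $\rho$ apart. By (F1), and by (F3) applied to $[0,T]\cap\bigcup_i(T_i,T_i+\rho]$, the event $\mathcal E_T$ holds w.h.p.

## 3. Upper bounds for the likelihood ratio

### 3.1 Local behaviour of a non-negative kernel

Away from the origin, a kernel is locally close to a trigonometric sum. The approximation is uniform in the poles, even when they coalesce or tend to infinity.

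**Lemma 1.** *Let $\theta\in\Theta_{p,q}$, and let $\Sigma$ be the set of imaginary parts of the poles of $b/a$. For every $t>0$ there are numbers $(c_\omega)_{\omega\in\Sigma}$, with $c_{-\omega}=\bar c_\omega$, such that*
$$\sum_\omega|c_\omega|\le\frac Ct,\qquad\Big|h(t+v)-\sum_\omega c_\omega e^{i\omega v}\Big|\le\frac{C|v|}{t^2}\quad\text{for }|v|\le\frac t2 .$$
*Consequently,*
$$h(t)\le C/t,\qquad|h'(t)|\le C\big(\mathrm{fr}(\theta)/t+1/t^2\big).\tag{3}$$

The first bound in (3) is of Nikolskii type; compare Borwein and Erdélyi (2006). The next inequality is known from the theory of van der Corput sets (Kamae and Mendès France, 1978; Montgomery, 1994, Chapter 2). Both lemmas are proved in Appendix A.

**Lemma 2.** *If a non-negative trigonometric polynomial $P$ has at most $n$ positive frequencies and mean $\bar P$, then $P(0)\le(n+1)\bar P$.*

Together they show that a kernel essentially cannot exceed $\kappa$ times a suitable local average.

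**Lemma 3.** *For all $T$ large enough, depending only on $p$, each $\theta\in\Theta_{p,q}$ admits $s\in[T^{-13\kappa},T^{-12}]$ such that*
$$h(t)\le\frac\kappa s\int_t^{t+s}h+T^{-3}\qquad\text{for all }t\ge\rho .$$

*Proof.* Assume $h\ne0$. Let $\omega_1,\dots,\omega_n$ be the positive elements of $\Sigma$, so that $n\le\kappa-1$. Put $Q=\lceil T^{12}\rceil$. Dirichlet's simultaneous approximation theorem gives integers $1\le l\le Q^n$ and $k_j\ge0$ such that $s=lQ^{-n-1}$ satisfies $|\omega_js/(2\pi)-k_j|\le1/Q$ for all $j$. This $s$ lies in the stated range.

Fix $t\ge\rho$. In the sum of Lemma 1, replace each $\pm\omega_j$ by $\pm2\pi k_j/s$. We obtain a real trigonometric polynomial $P$ of period $s$, with at most $n$ positive frequencies, such that
$$|h(t+v)-P(v)|\le C\big(s\rho^{-2}+(\rho Q)^{-1}\big)\le CT^{-4}=:\varepsilon\qquad(0\le v\le s).$$
Hence $P+\varepsilon\ge0$ on a full period. Lemma 2 gives
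$$h(t)\le P(0)+\varepsilon\le\kappa\Big(\frac1s\int_t^{t+s}h+2\varepsilon\Big).\qquad\square$$

### 3.2 Uniform bounds and consistency under a frequency constraint

Let $\mathcal G(M)$ be the class of kernels $f\mathbf 1_{(\rho,\infty)}$ with the following properties. The function $f$ solves a linear differential equation of order $p$ with constant coefficients, whose characteristic roots have non-positive real part. Moreover $0\le f\le M$ and $|f'|\le M$ on $[\rho,\infty)$.

**Lemma 4.** *Let $M_T\ge T$ be deterministic. W.h.p., for all $\mu>0$ and $g\in\mathcal G(M_T)$,*
$$R_T(\mu,g)+\tfrac14H_T(\mu,g)\le C\log M_T .$$

The proof, in Appendix A, combines a covering bound with the Hellinger martingale argument used for counting processes by van de Geer (1995).

Write
$$S_T(\theta)=\sum_{T_i\le T}\big(1-\mu/\lambda^\theta_{T_i}\big).$$
This is the number of events that $\theta$ attributes to excitation.

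**Proposition 1.** *(a) Let $\Omega_T\ge1$ be deterministic. W.h.p.,*
$$R_T(\theta)+\tfrac18H_T(\theta)\le C\log(T\Omega_T)\qquad\text{for all }\theta\in\Theta_{p,q}(\Omega_T).$$
*(b) W.h.p.,*
$$R_T(\theta)\le S_T(\theta)\log\kappa+C\log T\qquad\text{for all }\theta\in\Theta_{p,q}.$$

*Proof.* We work on $\mathcal E_T$.

(a) By (3), $g=h\mathbf 1_{(\rho,\infty)}$ belongs to $\mathcal G(C\Omega_TT^8)$. The intensities $\lambda^\theta$ and $\lambda^{\mu,g}$ agree at the events. With $D=\int_0^T(\lambda^\theta-\lambda^{\mu,g})\ge0$ we therefore have
$$R_T(\theta)=R_T(\mu,g)-D,\qquad H_T(\theta)\le2H_T(\mu,g)+2D.$$
Lemma 4 gives the claim.

(b) Take $s$ from Lemma 3 and put $g(t)=\mathbf 1_{\{t>\rho\}}\,s^{-1}\int_t^{t+s}h$. Averaging preserves the differential equation satisfied by $h$. By (3) and the lower bound on $s$, we get $g\in\mathcal G(T^C)$.

Write $\lambda^\theta_{T_i}=\mu+x_i$ and $\pi_i=x_i/(\mu+x_i)$. Concavity gives $\log(1-\pi_i+\pi_i/\kappa)\ge-\pi_i\log\kappa$. With Lemma 3, this yields
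$$\log\lambda^\theta_{T_i}\le\pi_i\log\kappa+\log(\mu+x_i/\kappa)\le\pi_i\log\kappa+\log\lambda^{\mu+1/T,\,g}_{T_i}.$$
By (3), $\int_0^ug\le\int_0^uh+Cs/\rho$ for every $u$. Hence $\int_0^T\lambda^{\mu+1/T,g}\le\int_0^T\lambda^\theta+2$. It follows that
$$R_T(\theta)\le S_T(\theta)\log\kappa+R_T(\mu+1/T,g)+2,$$
and Lemma 4 applies. $\square$

The next lemma, proved in Appendix B, passes from intensities to parameters.

**Lemma 5.** *Let $\theta^*\in\Theta_{p,q}$ be minimal, and put $\Delta(\theta)=\int_0^1|h-h^*|$ for $\theta\in\Theta_{p,q}$.*

*(a) W.h.p., $\Delta(\theta)\le CT^{-1}\int_0^T|\lambda^\theta-\lambda|$ for all $\theta$.*

*(b) There is $c>0$ such that $\Delta(\theta)\le c$ implies $|a-a^*|+|b-b^*|\le C\Delta(\theta)$, where $|\cdot|$ is the norm of the coefficient vector.*

**Proposition 2.** *Let $\theta^*\in\Theta_{p,q}$ be minimal, and suppose that $\Omega_T\to\infty$ and $\log\Omega_T=o(T)$. Then every MLE on $\Theta_{p,q}(\Omega_T)$ converges to $\theta^*$ in probability.*

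*Proof.* For large $T$ the set contains $\theta^*$, so $R_T(\hat\theta_T)\ge-o_P(T)$. Proposition 1(a) gives $H_T(\hat\theta_T)=o_P(T)$. By the Cauchy–Schwarz inequality and (F1), $\int_0^T|\lambda^{\hat\theta_T}-\lambda|=o_P(T)$.

Lemma 5 now gives $(\hat a,\hat b)\to(a^*,b^*)$. Since $a^*$ is stable, $\|\hat h-h^*\|_1\to0$. Finally,
$$T|\hat\mu-\mu^*|\le\int_0^T|\lambda^{\hat\theta_T}-\lambda|+N_T\|\hat h-h^*\|_1=o_P(T).\qquad\square$$

## 4. Resonant kernels

### 4.1 Prescribing the phases of the events

We need a version of Kronecker's theorem for the event times, with a bound on the frequency. Let $|x|_{2\pi}$ be the distance from $x$ to $2\pi\mathbb Z$.

**Lemma 6.** *Let $\vartheta_1,\vartheta_2,\dots$ be deterministic, let $0<\eta<1/2$, and put $K=3\Lambda\log(4\pi/\eta)$. W.h.p. there is $\omega\in[T,e^{KT}]$ such that $|\omega T_i-\vartheta_i|_{2\pi}<\eta$ for all $T_i\le T$.*

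*Proof.* The triangular function $\phi(x)=(1-|x|_{2\pi}/\eta)_+$ has Fourier coefficients $\phi_k\ge0$. They satisfy $\sum_k\phi_k=1$ and $\phi_0=2r$, where $r=\eta/(4\pi)$. Define
$$w_i(\omega)=\mathbf 1_{[T,e^{KT}]}(\omega)\prod_{j\le i}\phi(\omega T_j-\vartheta_j),\qquad W_i=\int w_i .$$
Then $W_{i+1}=2rW_i+F_i(T_{i+1})$, where
$$F_i(t)=\sum_{k\ne0}\phi_ke^{-ik\vartheta_{i+1}}\int w_i(\omega)e^{ik\omega t}d\omega .$$
Since $0\le w_i\le1$, Plancherel's identity gives $\int|F_i|^2dt\le2\pi W_i$.

Let $B_i=\{t:|F_i(t)|>rW_i\}$ if $W_i\ge T^4$, and let $B_i=\emptyset$ otherwise. This set is determined by $T_1,\dots,T_i$, and $|B_i|\le2\pi r^{-2}T^{-4}$. With $T_0=0$, apply (F3) to
$$[0,T]\cap\bigcup_{i\le2\Lambda T}\big(B_i\cap(T_i,T_{i+1}]\big).$$
W.h.p. this set contains no event and $N_T\le2\Lambda T$.

For large $T$ we have $r^{2\Lambda T}W_0\ge r^{-\Lambda T}-T\ge T^4$. Induction therefore gives $W_i\ge r^iW_0\ge T^4$ for all $i\le N_T$. Any $\omega$ with $w_{N_T}(\omega)>0$ has the required property. $\square$

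Such an oscillation is nearly invisible to the integral in the likelihood. For $\omega\ge T$, $\beta>0$, $u\geq 0$ and any integer $k\neq0$,
$$\Big|\int_0^ue^{-\beta t}e^{ik\omega t}dt\Big|\le 2/T .\tag{4}$$

### 4.2 Aligned and alternating phases

We first put all events in phase.

**Proposition 3.** *For every $\varepsilon>0$ there is $K$ such that, w.h.p.,*
$$\sup_{\Theta_{p,q}(e^{KT})}R_T\ \ge\ \Lambda T\big(\log(1+\lfloor q/2\rfloor)-I-\varepsilon\big).$$

*Proof.* Let $n=\lfloor q/2\rfloor$. The Fejér kernel
$$F(x)=\sum_{|k|\le n}\Big(1-\frac{|k|}{n+1}\Big)e^{ikx}$$
is non-negative, and $F(0)=n+1$. Fix $\delta\in(0,1)$ and $\beta>0$. Choose $\eta$ so that $F\ge(1-\delta)(n+1)$ on $[-2\eta,2\eta]$, and take $\omega$ from Lemma 6 with all $\vartheta_i=0$. Put
$$\mu=\delta\Lambda,\qquad g(t)=(1-\delta)\beta e^{-\beta t},\qquad h(t)=g(t)F(\omega t).$$
By (4), $\int h<1$ for large $T$. So $\theta=(\mu,h)$ lies in $\Theta_{2n+1,2n}(n\omega)$, and Remark 1(iii) allows us to use it for the orders $(p,q)$.

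At every observed lag, $h(T_i-T_j)\ge(1-\delta)(n+1)g(T_i-T_j)$. By (4), $\int_0^T\lambda^\theta=\int_0^T\lambda^{\mu,g}+O_P(1)$. Hence (F1) and (F2) give
$$L_T(\theta)/T\ge\mathbb E\Big[\lambda_\infty\log\big(\delta\Lambda+(1-\delta)(n+1)Z(g)\big)\Big]-\Lambda-o_P(1).$$
By (1), $Z(g)\to(1-\delta)\Lambda$ in $L^2$ as $\beta\to0$. Letting $\beta\to0$ and then $\delta\to0$, the expectation tends to $\Lambda\log((n+1)\Lambda)$. Comparison with (2) finishes the proof. $\square$

For $q\le1$ this gives no gain. If moreover $p\ge3$, every kernel vanishes at the origin. We can still obtain a gain by putting consecutive events in opposite phase.

**Proposition 4.** *Let $g$ be $0$ or $h^*$, and let $\alpha,\beta>0$. Suppose that $\bar h(t)=g(t)+\alpha e^{-\beta t}$ has integral $\bar m<1$. Put*
$$\bar\mu=\Lambda(1-\bar m),\quad\underline\mu=\min(\mu^*,\bar\mu),\quad V=\operatorname{Var}Z(\bar h-h^*),\quad x_0=\frac{\Lambda}{\sqrt{\Lambda^2+\sigma^2}+\beta/2},$$
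*and assume that*
$$x_0\big(\sqrt{\alpha\underline\mu}-\alpha/2\big)>\sqrt V .\tag{5}$$
*Define*
$$G(x)=\frac{\alpha x^2}2-\frac{(\sqrt V+\alpha x/2)^2}{2\underline\mu}.$$
*Then $G(x_0)>0$, and for every $\gamma<G(x_0)$ there is $K$ with the following property. W.h.p., for some $\omega\in[T,e^{KT}]$, the parameter $\theta$ with baseline $\bar\mu$ and kernel*
$$h(t)=g(t)+\alpha e^{-\beta t}(1-\cos\omega t)$$
*satisfies $R_T(\theta)\ge\gamma T$. This parameter lies in $\Theta_{3,0}$ if $g=0$, and in $\Theta_{p^*+3,\max(p^*,q^*+3)}$ if $g=h^*$.*

*Proof.* The kernel is non-negative and has integral less than $\bar m$. The orders follow from
$$\mathcal L(h-g)(z)=\frac{\alpha\omega^2}{(z+\beta)\big((z+\beta)^2+\omega^2\big)} .$$
Take $\omega$ from Lemma 6 with $\vartheta_i=\pi i$. Define
$$Y_t=\sum_{T_j<t}(-1)^{N_{t-}-j}e^{-\beta(t-T_j)},\qquad\bar\lambda=\lambda^{\bar\mu,\bar h},\qquad\nu=\bar\lambda+\alpha Y .$$
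The process $Y$ decays at rate $\beta$ between events and jumps to $1-Y$ at each event. So $0\le Y\le1$. Write $\langle\cdot\rangle$ for the time average over $[0,T]$, and $\|\cdot\|$ for the corresponding $L^2$ norm.

*Step 1: the likelihood ratio.* Since $-\cos\omega(T_i-T_j)\ge(-1)^{i-1-j}-2\eta$, we have $\lambda^\theta_{T_i}\ge(1-2\eta)\nu_{T_i}$. By (4) and (F2),
$$R_T(\theta)/T\ge\alpha\langle Y\rangle-\big\langle\lambda\log(\lambda/\nu)-\lambda+\nu\big\rangle+\Lambda\log(1-2\eta)-o_P(1).$$
Both $\lambda$ and $\nu$ are at least $\underline\mu$. By Taylor's formula, the second average is therefore at most $\|\nu-\lambda\|^2/(2\underline\mu)$. The stationary means of $\bar\lambda$ and $\lambda$ coincide, so (F1) gives
$$\|\nu-\lambda\|\le\sqrt V+\alpha\|Y\|+o_P(1).$$

*Step 2: the size of $Y$.* Put $x=2\|Y\|\in[0,2]$. The bounded process $Y(1-Y)$ has no jumps, and its derivative is $-\beta(Y-2Y^2)$. Hence
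$$\langle Y\rangle=x^2/2+O(1/T).$$
Integrating $dY=-\beta Y\,dt+(1-2Y)\,dN$ and using (F2), we find
$$\Lambda=2\langle\lambda Y\rangle+\beta\langle Y\rangle+o_P(1)\le\big(\|\lambda\|+\beta/2\big)x+o_P(1).$$
Thus $x\ge x_0-o_P(1)$.

*Step 3: conclusion.* The two steps give $R_T(\theta)/T\ge G(x)+\Lambda\log(1-2\eta)-o_P(1)$. We have the factorization
$$2\underline\mu\,G(x)=\Big[x\big(\sqrt{\alpha\underline\mu}-\tfrac\alpha2\big)-\sqrt V\Big]\Big[x\big(\sqrt{\alpha\underline\mu}+\tfrac\alpha2\big)+\sqrt V\Big].$$
By (5), both factors are positive and increasing on $[x_0,\infty)$. It remains to choose $\eta$ small. $\square$

## 5. Asymptotic behaviour of the maximum likelihood estimator

### 5.1 Conditions for consistency

**Definition 3.** The true parameter is *resonant* for $(p,q)$ if there are $\gamma,K>0$ such that, w.h.p., $\sup_{\Theta_{p,q}(e^{KT})}R_T\ge\gamma T$.

**Proposition 5.** *Let $p\ge3$ and $0\le q<p$. Each of the following conditions makes $\theta^*$ resonant for $(p,q)$:*

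*(i) $I<\log(1+\lfloor q/2\rfloor)$, which holds in particular if $\sigma^2<\lfloor q/2\rfloor\Lambda^2$;*

*(ii) $\mu^*$ exceeds a threshold that depends only on $h^*$;*

*(iii) $h^*=0$;*

*(iv) $p\ge p^*+3$ and $q\ge\max(p^*,q^*+3)$.*

*If $\theta^*$ is resonant, there is $c>0$ such that every MLE on $\Theta_{p,q}$ satisfies $\hat a_2\ge e^{cT}$ w.h.p. If $\theta^*$ is also a minimal element of $\Theta_{p,q}$, then we may choose $c$ so that, w.h.p., $\int_0^1|\hat h-h^*|\ge c$ as well.*

*Proof.* Case (i) is Proposition 3. In the other cases we verify (5) and use Remark 1(iii).

For (ii), take $g=0$, $\beta=\Lambda$ and $\alpha=\varepsilon\Lambda$, with $\varepsilon\le1/2$. Then $\underline\mu\ge\Lambda(1-m^*)/2$. By (1),
$$\sigma^2\le\frac{\Lambda\|h^*\|_2^2}{(1-m^*)^2},\qquad\sqrt V\le\frac{\varepsilon\Lambda/\sqrt2+\sqrt\Lambda\,\|h^*\|_2}{1-m^*}.$$
As $\mu^*\to\infty$ we have $\Lambda\to\infty$ and $x_0\to2/3$. So (5) holds for all large $\mu^*$ provided that
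$$\frac23\Big(\sqrt{\varepsilon(1-m^*)/2}-\frac\varepsilon2\Big)>\frac{\varepsilon}{\sqrt2\,(1-m^*)},$$
and this is true for small $\varepsilon$. In case (iii) the terms containing $h^*$ vanish, and the same choice works for every $\mu^*$.

For (iv), take $g=h^*$, fix $\beta$, and let $\alpha\to0$. The left side of (5) is of order $\sqrt\alpha$, while the right side is of order $\alpha$.

Now let $\theta^*$ be resonant with constant $\gamma$. By Proposition 1(a), for small $c>0$ we have $R_T\le\gamma T/2$ on $\Theta_{p,q}(e^{cT})$ w.h.p. So every MLE has frequency above $e^{cT}$ w.h.p. The two conclusions follow from Remark 1(ii) and Lemma 5(b). $\square$

**Proposition 6.** *Let $0\le q<p$.*

*(a) If $p\le2$, every MLE on $\Theta_{p,q}$ is consistent at every minimal $\theta^*\in\Theta_{p,q}$. If $p\ge3$, there are minimal parameters at which no MLE is consistent.*

*(b) Let $p\ge3$ and $\Omega_T\to\infty$. An MLE on $\Theta_{p,q}(\Omega_T)$ is consistent at every minimal $\theta^*\in\Theta_{p,q}$ if and only if $\log\Omega_T=o(T)$.*

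*Proof.* For $p\le2$, Remark 1(i) shows that $\Theta_{p,q}=\Theta_{p,q}(T)$, so Proposition 2 applies. For $p\ge3$, apply Proposition 5(ii) to any minimal kernel. This proves (a).

Sufficiency in (b) is Proposition 2. For necessity, suppose that $\log\Omega_T\ge c_0T$ along a sequence $T\to\infty$, for some $c_0>0$. Take a minimal resonant parameter, with constants $\gamma$ and $K$.

For $0<s\le1$, the slowed process $N_{st}$ has the minimal parameter $(s\mu^*,\,sh^*(s\,\cdot))$. This change of time preserves likelihood ratios and multiplies frequencies by $s$. So the new parameter is resonant, with constants $s\gamma$ and $sK$.

Choose $s$ with $sK\le c_0$. Along the sequence, $\Theta_{p,q}(\Omega_T)$ contains $\Theta_{p,q}(e^{sKT})$. The last paragraph of the preceding proof then shows that $\hat a_2$ diverges along that sequence. $\square$

### 5.2 The gain per event and apparent criticality

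**Proposition 7.** *Let $p\ge3$, and let the true orders be arbitrary. Every MLE on $\Theta_{p,p-1}$ satisfies*
$$\log\kappa-I-o_P(1)\le\frac{R_T(\hat\theta_T)}{N_T}\le\log\kappa+o_P(1)$$
*and*
$$\hat m\ge1-\frac{I}{\log\kappa}-o_P(1),\qquad\hat\mu\le\frac{\Lambda I}{\log\kappa}+o_P(1).$$
*In particular, for Poisson data,*
$$R_T(\hat\theta_T)/N_T\to\log\lceil p/2\rceil,\qquad\hat m\to1,\qquad\hat\mu\to0$$
*in probability.*

*Proof.* For $q=p-1$ we have $1+\lfloor q/2\rfloor=\kappa$. The bounds on $R_T$ therefore follow from Propositions 3 and 1(b). The same two results show that $r=S_T(\hat\theta_T)/N_T<1$ satisfies
$$r\ge1-I/\log\kappa-o_P(1).\tag{6}$$

For $u>0$, $v\ge1$ and $v\hat m<1$, the parameter $(u\hat\mu,v\hat h)$ is admissible. Put $y=\hat\mu T/N_T$. Concavity of the logarithm gives
$$\frac{L_T(u\hat\mu,v\hat h)-L_T(\hat\theta_T)}{N_T}\ge(1-r)\log u+r\log v-(u-1)y-(v-1)\hat m .$$
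By Definition 2, the left side is at most $o_P(1)$, uniformly in $u$ and $v$. We shall use the inequality $\xi\log(\xi/\zeta)-\xi+\zeta\ge(\sqrt\xi-\sqrt\zeta)^2$, valid for $\xi,\zeta>0$.

Taking $u=(1-r)/y$ and $v=1$ gives $y=1-r+o_P(1)$. If $r>\hat m$, then $\hat m>0$, and we may take $u=1$ and $v=r/\hat m$. This gives $\hat m\ge r-o_P(1)$. Now apply (6). For Poisson data, $I=0$. $\square$

**Remark 2.** For any true process, the asymptotic lower bound on $\hat m$ tends to one as the fitted order grows. Order selection does not help. By Propositions 1(b) and 3, a criterion with penalty $o(T)$, such as AIC or BIC, w.h.p. prefers $(p,p-1)$ to the true order whenever $\lceil p/2\rceil>e^{I}\lceil p^*/2\rceil$.

**Remark 3.** With exact event times, a gain of order $T$ requires an exponentially large frequency. If the recorded times are multiples of a tick $\delta$, the fixed frequency $2\pi/\delta$ already puts all of them in phase.

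## 6. Application to a CARMA(3,1)-Hawkes process

Mercuri et al. (2024a; Subsection 6.2 of the arXiv version) illustrate maximum likelihood with $\mu^*=0.3$ and
$$a^*(z)=z^3+1.3z^2+\big(0.34+\tfrac{\pi^2}4\big)z+0.025(1+\pi^2),\qquad b^*(z)=0.2+0.3z .$$
This parameter is minimal, with $m^*=0.735997$ and $\Lambda=1.136352$. All decimals in this section are rounded.

Apply Proposition 4 with $g=0$, $\beta=0.15$ and $\alpha=\beta m^*=0.110400$. Then $\bar\mu=\underline\mu=0.3$. By (1), $\sigma^2/\Lambda$ and $V/\Lambda$ both have the form
$$J(c)=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{c(i\xi)}{d(i\xi)}\Big|^2d\xi,$$
with the stable denominator
$$d(z)=(z+\beta)(a^*-b^*)(z)=z^4+1.45z^3+2.702401z^2+0.447850z+0.010761 .$$
Let $c_j$ and $d_j$ be the coefficients of $z^j$. For $\deg c\le3$, the classical formula (Newton, Gould and Kaiser, 1957) reads
$$J(c)=\frac{c_3^2(d_1d_2-d_0d_3)+(c_2^2-2c_1c_3)d_1+(c_1^2-2c_0c_2)d_3+c_0^2(d_2d_3-d_1)/d_0}{2(d_1d_2d_3-d_0d_3^2-d_1^2)} .$$
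Its denominator equals $3.06340$ here.

| Quantity | $c(z)$ | Numerator of $J(c)$ | $\Lambda J(c)$ |
|---|---|---|---|
| $\sigma^2$ | $(z+\beta)b^*=0.3z^2+0.245z+0.03$ | $0.39151$ | $0.14523$ |
| $V$ | $\alpha a^*-(z+\beta)b^*=0.110400z^3-0.156481z^2+0.064936z$ | $0.02522$ | $0.009355$ |

It follows that $x_0=0.8923$ and
$$x_0\big(\sqrt{\alpha\underline\mu}-\alpha/2\big)>0.113>0.097>\sqrt V,\qquad G(x_0)>0.008 .$$
So (5) holds and the parameter is resonant for $(3,1)$. W.h.p. the maximal log-likelihood exceeds the true one by at least $0.008\,T$. By Proposition 5, the MLE of $a_2^*\approx2.807$ diverges exponentially fast.

This is compatible with the good numerical estimates reported for the example. Proposition 2 shows that maximization over moderate frequencies is consistent. For large $T$, however, such estimates are not global maximizers.

## 7. Conclusion

Three autoregressive roots are enough for a Hawkes kernel to oscillate, and also enough to make the unrestricted maximum likelihood estimator inconsistent. A subexponential bound on the frequencies is necessary and sufficient to repair it. By Remark 1(ii), such a bound can be imposed through the single coefficient $a_2$.

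Two questions remain open. We have not characterized the individual parameters with $p\ge3$ at which the unrestricted estimator is consistent. We have also not found the exact gain per event when the data are not Poisson.

## Appendix A. Proofs of Lemmas 1, 2 and 4

*Proof of Lemma 1.* Assume $h\neq0$. Let $\zeta_j$ be the poles of $b/a$, listed with multiplicity. Put $f(u)=h(t+tu)$, so that $\int_{-1}^1|f|\le1/t$. Fix a smooth real function $w$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Let
$$F(\xi)=\int f(u)w(u)e^{-i\xi u}du,\qquad d(\xi)=\operatorname{dist}(\xi,t\Sigma).$$

Suppose $d(\xi)\ge1$. The numbers $z_j=(i\xi-t\zeta_j)^{-1}$ satisfy $|z_j|\le1/d(\xi)$. The function $f(u)e^{-i\xi u}$ is annihilated by $\prod_j(1+z_j\partial_u)$, and hence by $\prod_j(1-z_j^4\partial_u^4)$. Integration by parts gives
$$\int f(u)e^{-i\xi u}\Big[\prod_j(1-z_j^4\partial_u^4)\,w\Big](u)\,du=0 .$$
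When the product is expanded, the leading term is $F(\xi)$, and every other term contains a factor $z_j^4$. Together with the trivial bound for $d(\xi)<1$, this gives
$$|F(\xi)|\le Ct^{-1}(1+d(\xi))^{-4}\qquad(\xi\in\mathbb R).$$

Let $E_\omega$ be the set of $\xi$ whose nearest point in $t\Sigma$ is $t\omega$. Put $c_\omega=\frac1{2\pi}\int_{E_\omega}F$. Then $c_{-\omega}=\bar c_\omega$ and $\sum|c_\omega|\le C/t$. For $|u|\le\frac12$, Fourier inversion gives
$$\Big|f(u)-\sum_\omega c_\omega e^{it\omega u}\Big|\le\frac{|u|}{2\pi}\int d(\xi)|F(\xi)|\,d\xi\le\frac{C|u|}t .$$
Put $v=tu$ to obtain the stated approximation. The bounds (3) follow by taking the value and the derivative at $v=0$. $\square$

*Proof of Lemma 2.* Normalize the period to $2\pi$, and let $k_1,\dots,k_n$ include all the positive frequencies. Construct a subset $S$ of $B=\{1,\dots,\ell\}$ as follows. Repeatedly select the smallest remaining element $j$, and delete $j,j+k_1,\dots,j+k_n$. Then $|S|\ge\ell/(n+1)$, and no two elements of $S$ differ by any $k_i$.

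Put $e_S=\sum_{j\in S}e^{ijx}$, define $e_B$ likewise, and let $(f,g)=\frac1{2\pi}\int_0^{2\pi}Pf\bar g$. As $\ell\to\infty$,
$$(e_S,e_S)=\bar P|S|,\qquad(e_S,e_B)=P(0)|S|+O(1),\qquad(e_B,e_B)=P(0)\ell+O(1).$$
The form is positive semidefinite. The Cauchy–Schwarz inequality therefore gives $P(0)^2|S|/\ell\le\bar PP(0)+o(1)$, and the claim follows. $\square$

*Proof of Lemma 4.* Write $M=M_T$.

*Step 1: covering.* We show that $\mathcal G(M)$ has a subset $\mathcal N$, of size at most $M^C$, that approximates every element within $T^{-3}$ on $[0,T]$.

Put $\delta=1/(4MT^3)$ and $k_0=\lceil T/\delta\rceil$. For a function $f$ with characteristic roots $\zeta_1,\dots,\zeta_p$, set $z_j=e^{\zeta_j\delta}$ and
$$x^{(0)}_k=f(\rho+k\delta),\qquad x^{(j)}_k=x^{(j-1)}_{k+1}-z_jx^{(j-1)}_k .$$
Then $|z_j|\le1$, $|x_k^{(j)}|\le2^pM$ and $x^{(p)}\equiv0$.

Suppose that for two functions the $2p$ numbers $z_j$, $x_0^{(j-1)}$ differ by at most $\eta$. Let $e_j$ be the largest difference between their sequences $x^{(j)}$ over $k\le k_0$. The recursion gives
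$$e_p=0,\qquad e_{j-1}\le\eta+k_0(2^pM\eta+e_j).$$
So $e_0\le M^C\eta$. Choose $\eta$ to be a fixed negative power of $M$ that makes $e_0\le T^{-3}/2$. The two functions then differ by at most $e_0+2M\delta\le T^{-3}$ on $[\rho,T]$.

Partition the range of the $2p$ numbers into at most $M^C$ cells of diameter $\eta$. One representative from each occupied cell gives $\mathcal N$.

*Step 2: a fixed parameter.* For fixed $(\mu',g')$ with intensity $\lambda'$,
$$\exp\Big(\tfrac12R_T(\mu',g')+\tfrac12H_T(\mu',g')\Big)=\prod_{T_i\le T}\sqrt{\frac{\lambda'_{T_i}}{\lambda_{T_i}}}\ \exp\int_0^T\big(\lambda-\sqrt{\lambda\lambda'}\big).$$
As a process in $T$, the right side is a non-negative local martingale starting at one. Its mean is therefore at most one. By Markov's inequality and a union bound, with probability at least $1-2/T$,
$$R_T(j/T,g')+H_T(j/T,g')\le2\log(|\mathcal N|Tj^2)\qquad\text{for all }g'\in\mathcal N,\ j\ge1 .$$
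Since $(\sqrt x-\sqrt y)^2\ge x/2-y$, w.h.p. we also have $j\le2H_T(j/T,g')+4\Lambda T$ for all these pairs. Thus $4\log j\le\frac12H_T(j/T,g')+C\log T$. On the whole grid, therefore,
$$R_T+\tfrac12H_T\le C\log M .$$

*Step 3: an arbitrary parameter.* Given $(\mu,g)$, let $g'\in\mathcal N$ approximate $g$, and put $\mu'=(\lceil\mu T\rceil+1)/T$. On $\mathcal E_T$, for large $T$, we have $0\le\lambda'-\lambda^{\mu,g}\le3/T$ on $[0,T]$. Hence
$$R_T(\mu,g)\le R_T(\mu',g')+3,\qquad H_T(\mu,g)\le2H_T(\mu',g')+6 .$$
Combined with Step 2, this proves the lemma. $\square$

## Appendix B. Proof of Lemma 5

*Proof of (a).* Let $n=2p+1$, and let $\zeta_1,\dots,\zeta_n$ be the zeros of $z\,a(z)\,a^*(z)$. Write
$$\prod_j(1-e^{\zeta_j}z)=\sum_{k=0}^nc_kz^k .$$
Then $c_0=1$ and $|c_k|\le2^n$. The operator $f\mapsto\sum_kc_kf(\cdot-k)$ annihilates constants. It also annihilates the exponential polynomial $h-h^*$.

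Call $T_i\in[n,T-1]$ *isolated* if it is the only event in $[T_i-n,T_i+1]$. For such an event and $0<u<1$,
$$\sum_{k=0}^nc_k\,(\lambda^\theta-\lambda)_{T_i+u-k}=h(u)-h^*(u).$$
Indeed, the contributions of the baselines and of all earlier events are annihilated, and $T_i$ contributes only to the term $k=0$. Integrating over $u$ gives
$$\Delta(\theta)\le2^n\int_{T_i-n}^{T_i+1}|\lambda^\theta-\lambda| .$$

Each time point lies in at most two of these windows. Isolated events have positive frequency in $N^s$, because the intensity is positive and is locally bounded between events. By ergodicity, w.h.p. there are at least $T/C$ of them. Summing over the isolated events proves (a).

*Proof of (b).* Let $\mathcal Jf(t)=\int_0^tf$. Define a linear map from $\mathbb R^{2p}$ to $L^1(0,1)$ by
$$\Phi_h(\mathbf u,\mathbf v)(t)=-\sum_{j=1}^pu_j\mathcal J^jh(t)+\sum_{j=0}^{p-1}v_j\frac{t^{p-1-j}}{(p-1-j)!}.$$
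Taking Laplace transforms shows that $\Phi_h(a,b)=h$, where polynomials are identified with their coefficient vectors.

The map $\Phi_{h^*}$ is injective. To see this, note that a relation $\Phi_{h^*}(\mathbf u,\mathbf v)=0$ extends to $(0,\infty)$ by analyticity. It then gives $u(z)b^*(z)=v(z)a^*(z)$, where $u(z)=\sum u_jz^{p-j}$ and $v(z)=\sum v_jz^j$ have degree less than $p$. Since $a^*$ and $b^*$ are coprime, $u=v=0$.

Moreover $\|\Phi_h-\Phi_{h^*}\|\le C\Delta(\theta)$. So, when $\Delta(\theta)$ is small, $\Phi_h$ is uniformly bounded below. The claim follows from the identity
$$\Phi_h\big((a,b)-(a^*,b^*)\big)=h-h^*-(\Phi_h-\Phi_{h^*})(a^*,b^*).\qquad\square$$
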